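\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{Sharp Path-Length Bounds for Time-Varying Convex Programs with Gaussian Costs and Random Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic regret bounds in online convex optimization (OCO) are usually stated in terms of the path length $V_T$ of the round optima, whereas an operator only knows the variation $V_b$ of the data. Without strong convexity, $V_T$ can be linear in the horizon $T$ while $V_b$ is arbitrarily small. We show that noise closes this gap. Our main tool is a comparison inequality for monotone problems on a compact set of Gaussian width $w$: as far as the expected path length is concerned, one Gaussian perturbation of the cost, of size $\sigma$, acts as strong convexity of modulus $\sigma/w$. We apply it to convex programs with time-varying linear equality constraints whose right-hand sides are also random, with bounded density along each direction of motion. The expected path length over feasible rounds is $O(V_b\sqrt{\log(e+T/V_b)})$, with no constraint qualification and no dependence on the constraint matrix. An example matches the bound, logarithm included, over a range of step lengths. We also prove that the condition number of any such monotone problem exceeds $\lambda$ with probability $O(w/(\sigma\lambda))$. Consequently, for linear costs, Gaussian offsets in costs and loads, and bounded multipliers, a warm-started first-order method with $O(\log T)$ projections per round has expected dynamic regret and constraint violation $O(V_b\log^2T+1)$.
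\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{nline} convex optimization (OCO) with time-varying constraints models an agent who must act before the current data are known, as in network resource allocation~\cite{mosp} or the operation of electric grids~\cite{pursuit}. The agent is judged by its dynamic regret, which compares its cost with the optimum of each round, and by its constraint violation. These cannot both be small for arbitrary data. Since~\cite{zinkevich}, guarantees have therefore been expressed through the path length $V_T$, the total distance travelled by the round optima. They are informative only if $V_T$ is small compared with the horizon $T$.

The online optimal power flow (OPF) problem shows the weakness of this hypothesis. Its convex relaxations are conic programs with a linear objective, in which the loads $b_t$ enter through equality constraints. For such programs, Lupien, Shames, and Lesage-Landry~\cite{oipm} propose online interior-point methods and state an $O(V_T+1)$ regret bound. In their experiment the load increments decay, and $V_T$ is taken to be sublinear for that reason. An operator can indeed measure the total load variation $V_b$. But $V_T$ is a property of the solutions, and it need not follow $V_b$. Section~\ref{sec:example} contains two-variable programs with bounded data in which $V_T$ is of order $T$ while $V_b$ is arbitrarily small.

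Each of the usual remedies has a price. A linear objective is not strongly convex. Adding a quadratic term changes the optimum being tracked. Regularity assumptions on the optimality conditions bring in constants that depend on the instance and are hard to check in advance. What is missing is \emph{a bound on $V_T$ by the variation of the data that needs no curvature, no constraint qualification, and no condition number}.

We prove such a bound in the model of smoothed analysis~\cite{spielman}. The convex program is arbitrary, with a compact domain of Gaussian width $w$. Its cost vector is perturbed once by Gaussian noise of size $\sigma_c$. The loads are independent of that noise and uncertain at scale $\sigma_b$. For a given $V_b$, the path length over feasible rounds then satisfies
\begin{equation}\label{eq:intro}
\EE V_T\le C\sqrt{\frac{w\Omega}{\sigma_c}}\;\frac{V_b}{\sigma_b}\sqrt{\log\Big(e+\frac{\sigma_bT}{V_b}\Big)},
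\end{equation}
where $\Omega$ measures the range of the perturbed cost and $C$ is an absolute constant. The constraint matrix is not perturbed and does not appear.

\paragraph*{Related work}
Bounds involving $V_T$ are known for saddle-point methods~\cite{mosp}, Newton methods~\cite{openm}, and interior-point methods~\cite{oipm}. A recent warm-start analysis of online second-order cone programs~\cite{harish} requires each change in $b_t$ to stay below a threshold at a fixed barrier parameter. Path length and data variation are known to be incomparable in the worst case~\cite{jadbabaie}. The literature on time-varying optimization therefore assumes strong convexity or creates it by regularization~\cite{survey,pursuit}. Solution sets of linear programs are Lipschitz in the right-hand side, but with a constant that depends on the matrix~\cite{mangasarian}. For smooth or semi-algebraic data, regularity holds for almost every perturbation~\cite{spingarn,dil}; these results give no bound on the constants.

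Two lines of work are closest to our path-length bounds. The first concerns perturbed leaders~\cite{kalai}. The \emph{mean} of a perturbed optimizer solves a regularized problem~\cite{abernethy}, and on a fixed feasible set a perturbed optimizer is stable in expectation under Lipschitz changes of the objective~\cite{suggala}. Neither fact bounds the movement of the optimizer itself when the feasible set moves. The second is the theory of monotone maps. Alberti and Ambrosio~\cite{alberti} use Minty's parametrization and Jacobian estimates to prove that such maps have locally bounded variation, and gradients of convex functions are H\"older stable in $L^1$~\cite{chazal}. The constants in both results depend on the dimension. We use the same parametrization, together with the resolvent average~\cite{bartz} and Vitale's Gaussian inequality~\cite{vitale}.

Polynomial linear rates for first-order methods have been proved for matrix games with a perturbed payoff matrix~\cite{anagnostides} and for linear programs with a random constraint matrix~\cite{xiong}. The mean width appears in an analysis of the simplex method that leaves the matrix unperturbed~\cite{bach}. All of these results concern polyhedral problems.

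This paper makes the following contributions.
\begin{itemize}
\item We prove a comparison inequality for maximal monotone operators with domain in a compact convex set. The expected path length under a Gaussian cost perturbation is at most $e$ times the largest path length, over all linear costs, of the $\sigma/w$-regularized problems (Theorem~\ref{thm:compare}).
\item We deduce \eqref{eq:intro}, and an $O(V_b)$ bound over rounds with a fixed feasibility margin (Theorem~\ref{thm:path}). An example attains \eqref{eq:intro} up to an absolute constant, for step lengths in a stated range (Theorem~\ref{thm:lower}).
\item We show that the Gaussian width determines, up to an absolute constant, the worst-case tail of the smoothed condition number of monotone problems on a compact convex set (Theorem~\ref{thm:cond}).
\item For linear costs and Gaussian offsets, we derive tracking, regret, and violation guarantees for first-order methods without regularization. They apply to a penalized problem, which is exact when the multipliers are bounded (Theorems~\ref{thm:track} and~\ref{thm:regret}).
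\end{itemize}

\section{Preliminaries}

This section fixes the model and gives two lemmas on regularized problems. No result of~\cite{oipm} is used in the proofs.

\subsection{Definitions}

Let $X\subset\RR^N$, $f:X\to\RR$, and $A\in\RR^{P\times N}$. At each round $t=0,1,\dots,T$, we consider
\begin{equation}\label{prob}
\begin{aligned}
\min_{x}\quad& f(x)-\xi^\top x\\
\text{s.t.}\quad& x\in X,\quad Ax=b_t .
\end{aligned}
\end{equation}
The perturbation $\xi$ is the same in all rounds. In~\cite{oipm}, $f$ is linear and $X$ is described by generalized inequalities. We call $b_t$ the load. The norm $\norm{\cdot}$ is Euclidean, $\log$ is the natural logarithm, and $\osc f=\max_Xf-\min_Xf$.

For $r\ge0$, round $t$ is \emph{$r$-feasible} if the closed ball of radius $r$ around $b_t$ lies in $AX$. Thus $0$-feasible means feasible. Let $\chi_t$ be the indicator that rounds $t-1$ and $t$ are both $r$-feasible. Under our assumptions, each feasible round almost surely has a unique optimum $x_t^*$. With $\delta_t=\norm{b_t-b_{t-1}}$, we define
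\[
V_b=\sum_{t=1}^T\delta_t,\qquad
V_T(r)=\sum_{t=1}^T\chi_t\norm{x_t^*-x_{t-1}^*},
\]
and $V_T=V_T(0)$. If all rounds are feasible, $V_T$ is the usual path length. For decisions $x_t\in X$, the dynamic regret $R_{\rm d}(T)$ is the sum over $1\le t\le T$ of the cost of $x_t$ minus that of $x_t^*$. The constraint violation is $\text{Vio}(T)=\sum_{t=1}^T\norm{Ax_t-b_t}$.

The \emph{Gaussian width} of a compact set $K\subset\RR^d$ is
\[
w(K)=\EE\max_{x\in K}g^\top x,\qquad g\sim\mathcal N(0,I).
\]
It equals $d/\sqrt{2\pi}$ for the unit cube and is at most $\sqrt{2\log d}$ for the probability simplex. Comparing $K$ with a pair of its points shows that its diameter satisfies
\begin{equation}\label{eq:diam}
D(K)\le\sqrt{2\pi}\,w(K).
\end{equation}
Throughout, $K$ is compact and convex and has more than one point. The width is invariant under translation, so we take $0\in K$.

Let $M$ be a maximal monotone operator with domain in $K$. We use the following standard facts~\cite[Ch.~12]{rw},~\cite{alberti}. The set $M^{-1}(\xi)$ is nonempty for every $\xi$, and for almost every $\xi$ it is a single point, denoted $S(\xi)$. For $\mu>0$, the \emph{regularized solution map} $R=(M+\mu I)^{-1}$ is a function from $\RR^d$ to $K$, and
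\begin{equation}\label{eq:coco}
(Rz-Rz')^\top(z-z')\ge\mu\norm{Rz-Rz'}^2 .
\end{equation}
In particular, $R$ is $1/\mu$-Lipschitz. If $M=\partial F$ for a closed convex function $F$, then $S(\xi)$ minimizes $F(x)-\xi^\top x$, and $Rz$ minimizes $F(x)-z^\top x+\frac\mu2\norm x^2$.

\subsection{Assumptions}

\begin{enumerate}
\item The set $X$ is compact and convex, has more than one point, and contains the origin (after a translation). The function $f$ is convex and continuous. We write $w=w(X)$ and $D=D(X)$.
\item The vector $\xi\sim\mathcal N(0,\sigma_c^2I)$ is independent of the loads.
\item For each $t$, condition on $b_t-b_{t-1}\neq0$ and on the component of $b_{t-1}$ orthogonal to this increment. Then the component of $b_{t-1}$ along the increment has a density bounded by $1/\sigma_b$.
\end{enumerate}
Assumption 3 holds, for example, if a single independent offset $\mathcal N(0,\sigma_b^2I)$ is added to an arbitrary load sequence. Such an offset does not change $V_b$. We make no assumption on $A$ and do not require Slater's condition.

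\subsection{Regularized Problems}

The regularized problems will be averaged against a slightly widened Gaussian density. Let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$ on $\RR^d$, and set
\begin{equation}\label{eq:rho}
\rho(z)=\max_{x\in K}\gamma_\sigma(z-\mu x).
\end{equation}

\begin{lemma}\label{lem:mass}
We have $\int\rho\le e^{\mu w(K)/\sigma}$. If $\mu=\sigma/w(K)$, then also $\int\rho^2/\gamma_\sigma\le e^{2+4\pi}$.
\end{lemma}

\begin{proof}
Define
\begin{equation}\label{eq:W}
W(g)=\max_{v\in(\mu/\sigma)K}\Big(g^\top v-\tfrac12\norm v^2\Big)\ge0 .
\end{equation}
Then $\rho(\sigma g)=\gamma_\sigma(\sigma g)e^{W(g)}$, so the two integrals equal $\EE e^{W(g)}$ and $\EE e^{2W(g)}$ for a standard Gaussian $g$. Vitale's inequality~\cite{vitale} states that
\[
\EE\exp\max_{v\in Q}\big(g^\top v-\tfrac12\norm v^2\big)\le e^{w(Q)}
\]
for every compact convex $Q$. This gives the first claim.

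For the second, $W\le h/w(K)$, where $h(g)=\max_{x\in K}g^\top x$ is $D(K)$-Lipschitz and has mean $w(K)$. Gaussian concentration~\cite[Thm.~5.5]{blm} gives $\EE e^{sh}\le e^{sw(K)+s^2D(K)^2/2}$ for $s>0$. Take $s=2/w(K)$ and use \eqref{eq:diam}.
\end{proof}

The next lemma bounds the movement of a strongly convex minimizer under random loads.

\begin{lemma}\label{lem:line}
Suppose Assumptions 1 and 3 hold. Let $q$ be a fixed continuous $\mu$-strongly convex function on $X$, and let $\hat x_t$ minimize $q$ over $\{x\in X:Ax=b_t\}$. Put $\ell_t=\log(e+\sigma_b/\max\{\delta_t,r\})$. Then
\[
\EE\big[\chi_t\norm{\hat x_t-\hat x_{t-1}}\big]
\le\EE\bigg[\frac{\delta_t}{\sigma_b}\Big(2D+\sqrt{\frac{6\ell_t\osc q}{\mu}}\Big)\bigg],
\]
where the expression in brackets is zero if $\delta_t=0$.
\end{lemma}

The proof is given in Appendix~\ref{app:line}.

\section{Path-Length Bounds}

We first compare the exact solutions of randomly perturbed problems with the solutions of regularized ones. The two operators below need not be related in any way. In particular, their domains may differ.

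\begin{theorem}\label{thm:compare}
Let $M_0,M_1$ be maximal monotone operators with domains in the compact convex set $K\ni0$, and let $\xi\sim\mathcal N(0,\sigma^2I)$. For every $\mu>0$, the corresponding maps $S_i$ and $R_i$ satisfy
\begin{equation}\label{eq:compare}
\EE\norm{S_1(\xi)-S_0(\xi)}\le\int\norm{R_1z-R_0z}\,\rho(z)\,dz .
\end{equation}
Hence, for any sequence $M_0,\dots,M_T$ of such operators and $\mu=\sigma/w(K)$,
\begin{equation}\label{eq:compare2}
\EE\sum_{t=1}^T\norm{S_t(\xi)-S_{t-1}(\xi)}\le e\sup_z\sum_{t=1}^T\norm{R_tz-R_{t-1}z}.
\end{equation}
\end{theorem}

\begin{proof}
We interpolate the regularized maps and then undo the regularization by a change of variables. For $s\in[0,1]$, let $R_s=(1-s)R_0+sR_1$. This map takes values in $K$, and it satisfies \eqref{eq:coco} because the squared norm is convex. Fix $0<\tau<\mu$ and put $J_s=I-\tau R_s$. From \eqref{eq:coco},
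\begin{equation}\label{eq:bilip}
(1-\tau/\mu)\norm{z-z'}\le\norm{J_sz-J_sz'}\le\norm{z-z'} .
\end{equation}
Since $\tau R_s$ is a contraction, $J_s$ is onto. It is therefore a bi-Lipschitz bijection of $\RR^d$. Let $z_s=J_s^{-1}\xi$.

For $i\in\{0,1\}$, the point $u_i=R_iz_i=(z_i-\xi)/\tau$ satisfies $z_i\in M_iu_i+\mu u_i$. Subtracting $\tau u_i$ gives
\begin{equation}\label{eq:ui}
\xi\in M_iu_i+(\mu-\tau)u_i .
\end{equation}
Moreover, $u_1-u_0=(z_1-z_0)/\tau$.

Write $\Delta=R_1-R_0$, a bounded continuous map. The identity $J_{s+h}z_{s+h}=J_sz_s$ reads
\[
J_sz_{s+h}-J_sz_s=\tau h\,\Delta(z_{s+h}).
\]
By \eqref{eq:bilip}, $s\mapsto z_s$ is Lipschitz. If $J_s$ is differentiable at $z_s$, its Jacobian $\nabla J_s$ is invertible there, and letting $h\to0$ yields
\[
\dot z_s=\tau\,\nabla J_s(z_s)^{-1}\Delta(z_s).
\]
For each $s$ this holds for almost every $\xi$, by Rademacher's theorem and because $J_s$ maps null sets to null sets. Tonelli's theorem and the substitution $\xi=J_sz$ give
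\begin{multline*}
\EE\norm{u_1-u_0}\le\int_0^1\!\!\int\norm{\nabla J_s(z)^{-1}\Delta(z)}\\
\times|\det\nabla J_s(z)|\,\gamma_\sigma(J_sz)\,dz\,ds .
\end{multline*}
All singular values of $\nabla J_s$ are at most one by \eqref{eq:bilip}. Their product is thus at most the smallest of them, that is,
\[
\norm{\nabla J_s(z)^{-1}}\,|\det\nabla J_s(z)|\le1 .
\]
Also $\gamma_\sigma(J_sz)\le\rho(z)$, since $\tau R_sz\in\tau K\subset\mu K$. Therefore $\EE\norm{u_1-u_0}\le\int\norm\Delta\rho$.

Now let $\tau\uparrow\mu$. The graph of $M_i$ is closed and $K$ is compact, so \eqref{eq:ui} implies $u_i\to S_i(\xi)$ almost surely. Bounded convergence proves \eqref{eq:compare}. Summing over $t$ and using Lemma~\ref{lem:mass} proves \eqref{eq:compare2}.
\end{proof}

The cancellation in this proof has a simple meaning. The exact solution moves fast where $\nabla J_s$ is nearly singular, and the same small singular value makes the corresponding costs $\xi$ unlikely. We now apply the theorem to \eqref{prob}.

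\begin{theorem}\label{thm:path}
Suppose Assumptions 1--3 hold, and let $\Omega=\osc f+\sigma_cw$. There is an absolute constant $C$ such that, for every $r\ge0$,
\begin{multline}\label{eq:path}
\EE V_T(r)\le C\sqrt{\frac{w\Omega}{\sigma_c}}\\
\times\EE\Bigg[\frac{V_b}{\sigma_b}\sqrt{\log\Big(e+\frac{\sigma_b}{\max\{r,V_b/T\}}\Big)}\Bigg],
\end{multline}
where the expression in brackets is zero if $V_b=0$.
\end{theorem}

For $r=0$ and a given $V_b$, this is \eqref{eq:intro}. For fixed $r>0$, the bound is $O(\EE V_b)$, uniformly in $T$.

\begin{proof}
Condition on the loads. For a feasible round, let $M_t$ be the subdifferential of the function equal to $f$ on $\{x\in X:Ax=b_t\}$ and to $+\infty$ elsewhere. Then $x_t^*=S_t(\xi)$. Take $K=X$ and $\mu=\sigma_c/w$. The point $R_tz$ minimizes
\[
q_z(x)=f(x)-z^\top x+\tfrac\mu2\norm x^2
\]
over the same feasible set. Apply \eqref{eq:compare} when $\chi_t=1$, take the expectation over the loads, and apply Lemma~\ref{lem:line} for each fixed $z$. This gives
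\begin{multline*}
\EE\big[\chi_t\norm{x_t^*-x_{t-1}^*}\big]\\
\le\EE\bigg[\frac{\delta_t}{\sigma_b}\int\Big(2D+\sqrt{\frac{6\ell_t\osc q_z}{\mu}}\Big)\rho(z)\,dz\bigg].
\end{multline*}
By \eqref{eq:diam},
\[
\EE\osc q_\xi\le\osc f+2\sigma_cw+\tfrac\mu2D^2\le6\Omega .
\]
Lemma~\ref{lem:mass} and the Cauchy--Schwarz inequality then give $\int\sqrt{\osc q_z}\,\rho(z)\,dz\le e^{1+2\pi}\sqrt{6\Omega}$. We also have $\int\rho\le e$, $\ell_t\ge1$, and $D\le\sqrt{2\pi w\Omega/\sigma_c}$. Hence
\[
\EE V_T(r)\le\frac{C}{\sigma_b}\sqrt{\frac{w\Omega}{\sigma_c}}\;\EE\sum_{t=1}^T\delta_t\sqrt{\ell_t}.
\]
Next, $\sum_t\delta_t\sqrt{\ell_t}\le(V_b\sum_t\delta_t\ell_t)^{1/2}$. The function $\delta\mapsto\delta\log(e+\sigma_b/\delta)$ is concave, so
\[
\sum_{t=1}^T\delta_t\ell_t\le V_b\log(e+\sigma_bT/V_b).
\]
If $r>0$, this sum is also at most $V_b\log(e+\sigma_b/r)$. Taking the smaller bound proves \eqref{eq:path}.
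\end{proof}

Theorem~\ref{thm:compare} also covers problems in which all the data vary, and it gives a weaker bound without convexity.

\begin{corollary}\label{cor}
Let $\xi\sim\mathcal N(0,\sigma^2I)$.

(a) Let $F_t:K\to\RR^d$ be continuous and monotone, and let $u_t$ solve the variational inequality for $F_t-\xi$ on $K$. Then
\[
\EE\sum_{t=1}^T\norm{u_t-u_{t-1}}\le\frac{e\,w(K)}{\sigma}\sum_{t=1}^T\max_K\norm{F_t-F_{t-1}} .
\]

(b) Let $F_t$ be continuous real functions on a compact set $Q$, none of which need be convex. Let $u_t$ be the global minimizer of $F_t(x)-\xi^\top x$ on $Q$. Then
\[
\EE\sum_{t=1}^T\norm{u_t-u_{t-1}}\le e\sum_{t=1}^T\sqrt{\frac{2w(Q)}{\sigma}\max_Q|F_t-F_{t-1}|}.
\]
\end{corollary}

\begin{proof}
(a) The sum $M_t$ of $F_t$ and the normal cone of $K$ is maximal monotone~\cite[Ch.~12]{rw}. Strong monotonicity of $M_t+\mu I$ gives $\mu\norm{R_tz-R_{t-1}z}\le\max_K\norm{F_t-F_{t-1}}$. Apply \eqref{eq:compare2}.

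(b) Let $K$ be the convex hull of $Q$, so that $w(K)=w(Q)$. Let $M_t$ be the subdifferential of the closed convex envelope of $F_t$. Every global minimizer lies in $M_t^{-1}(\xi)$, so $u_t=S_t(\xi)$ almost surely. Consecutive envelopes differ on $K$ by at most $\varepsilon_t=\max_Q|F_t-F_{t-1}|$. Strong convexity gives $\mu\norm{R_tz-R_{t-1}z}^2\le2\varepsilon_t$. Apply \eqref{eq:compare2}.
\end{proof}

Part (a) includes Lagrangians with time-varying objectives and matrices $A_t$, once the multipliers are restricted to a compact convex set. Part (b) is a form of the estimate in~\cite{chazal} whose constant depends only on the width. It applies to the nonconvex OPF with its balance equations $h(x)=b_t$ penalized by $\Lambda\norm{h(x)-b_t}$. There it bounds the expected path length of the global optima by $e\sqrt{2w(Q)\Lambda TV_b/\sigma}$, even for deterministic loads. With Gaussian costs and such a penalty, a sublinear $V_b$ therefore does imply a sublinear expected path length.

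\section{Algorithms}

Slow optima are easy to follow when the problem is well conditioned. We define the \emph{condition number} $\kappa(\xi)\in[0,\infty]$ of the inclusion $\xi\in Mx$ as the smallest constant such that
\[
\norm{x'-x}\le\kappa(\xi)\norm{\xi'-\xi}\quad\text{whenever }\xi\in Mx,\ \xi'\in Mx'.
\]
It is infinite if there is no such constant. This is a global error bound, because $x'$ need not be close to $x$.

\begin{theorem}\label{thm:cond}
There is an absolute constant $C_0$ with the following property. For every maximal monotone operator with domain in a compact convex set $K$, and $\xi\sim\mathcal N(0,\sigma^2I)$,
\begin{equation}\label{eq:cond}
\PP\big(\kappa(\xi)>\lambda\big)\le\frac{C_0\,w(K)}{\sigma\lambda}\qquad\text{for all }\lambda>0 .
\end{equation}
Conversely, for the normal cone of any polytope $Q\subset K$, we have $\liminf_{\lambda\to\infty}\lambda\,\PP(\kappa(\xi)>\lambda)\ge w(Q)/\sigma$.
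\end{theorem}

The proof is given in Appendix~\ref{app:cond}. Since polytopes approximate $K$ from inside, \eqref{eq:cond} is optimal up to $C_0$ for every $K$. The rest of this section uses the following special case of our model.
\begin{enumerate}\setcounter{enumi}{3}
\item We have $f(x)=\bar c^\top x$, $L=\norm A>0$, and $b_t=\bar b_t-\zeta$. The sequence $\bar b_t$ is deterministic, and $(\xi,\zeta)\sim\mathcal N(0,\sigma^2I)$.
\end{enumerate}
Unequal noise levels can be made equal by rescaling the equality constraints. We write $c=\bar c-\xi$.

Gaussian loads are infeasible with positive probability, so we price the imbalance at a rate $\Lambda>0$:
\[
\Psi_t(x)=c^\top x+\Lambda\norm{Ax-b_t},\qquad\Psi_t^*=\min_X\Psi_t .
\]
If round $t$ of \eqref{prob} has a Lagrange multiplier of norm less than $\Lambda$, then the minimizers of $\Psi_t$ are exactly its optima. Let $Y\subset\RR^P$ be the ball of radius $\Lambda$ about the origin. Let $Z=X\times Y$, with normal cone $N_Z$, and set
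\[
M_t(x,y)=(\bar c+A^\top y,\ \bar b_t-Ax)+N_Z(x,y).
\]
The point $z_t^*=S_t(\xi,\zeta)$ is the saddle point of $c^\top x+y^\top(Ax-b_t)$ on $Z$, and its first component minimizes $\Psi_t$. Let $\kappa_t$ be its condition number and $k_t=3L\kappa_t$. By Theorem~\ref{thm:cond},
\begin{equation}\label{eq:Gamma}
\PP(k_t>\lambda)\le\frac\Gamma\lambda,\qquad\Gamma=\frac{3C_0L\,(w+\Lambda\sqrt P)}{\sigma}.
\end{equation}

Both algorithms use the primal-dual step of Chambolle and Pock~\cite{cp}. With $\Pi$ denoting projection, $G_t(x,y)=(x^+,y^+)$ is given by
\begin{align*}
x^+&=\Pi_X\big(x-\tfrac1{2L}(c+A^\top y)\big),\\
y^+&=\Pi_Y\big(y+\tfrac1{2L}(A(2x^+-x)-b_t)\big).
\end{align*}
Following~\cite{heyuan}, we measure distances by $\norm z_H^2=z^\top Hz$, where
\[
H=\begin{bmatrix}2LI&-A^\top\\-A&2LI\end{bmatrix},\qquad LI\preceq H\preceq3LI .
\]

\begin{lemma}\label{lem:step}
The map $G_t$ is nonexpansive in $\norm\cdot_H$, and for all $z$,
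\begin{align}
\norm{G_tz-z_t^*}_H^2&\le\norm{z-z_t^*}_H^2-\norm{z-G_tz}_H^2,\label{eq:firm}\\
\norm{G_tz-z_t^*}_H&\le k_t\norm{z-G_tz}_H,\label{eq:eb}\\
\norm{G_sz-G_tz}_H&\le\norm{b_s-b_t}/\sqrt L .\label{eq:drift}
\end{align}
\end{lemma}

\begin{proof}
The optimality conditions of the two projections say that
\[
(\xi,\zeta)+H(z-G_tz)\in M_t(G_tz).
\]
By monotonicity of $M_t$, the map $G_t$ is firmly nonexpansive in $\norm\cdot_H$. It fixes $z_t^*$, which gives \eqref{eq:firm}. The definition of $\kappa_t$ gives $\norm{G_tz-z_t^*}\le\kappa_t\norm{H(z-G_tz)}$, and \eqref{eq:eb} follows from $H\preceq3LI$. Finally, $M_s$ and $M_t$ differ by the constant $(0,b_s-b_t)$. For $v=G_sz-G_tz$, monotonicity therefore gives $\norm v_H^2\le\norm{b_s-b_t}\norm v$. Then \eqref{eq:drift} follows from $H\succeq LI$.
\end{proof}

Algorithm~\ref{alg:opd}, the online primal-dual method (\texttt{OPD}), takes one such step per round. We show that its error is proportional to the drift with high probability, as it would be for a strongly monotone problem.

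\begin{algorithm}[h]
\caption{\texttt{OPD}}\label{alg:opd}
\begin{algorithmic}
\State\textbf{Parameters:} $A$, $c$, $\Lambda$
\State\textbf{Initialization:} Choose any $z_0=(x_0,y_0)\in Z$.
\For{$t=0,1,\dots,T$}
\State Play $x_t$, then receive $b_t$.
\State $z_{t+1}=G_tz_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:track}
Suppose Assumptions 1 and 4 hold and $\delta_t\le\delta$ for all $t$. Let $0<p<1$ and $n=2(1+\Gamma^2/p^2)$. For each fixed $t$, with probability at least $1-p$, Algorithm~\ref{alg:opd} satisfies
\[
\norm{z_t-z_t^*}\le\sqrt3\,D(Z)\,e^{-t/n}+n^2\delta/L .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:Gamma}, $k_t\le\Gamma/p$ with probability at least $1-p$. On this event, \eqref{eq:firm} and \eqref{eq:eb} show that $G_t$ contracts the distance to $z_t^*$ by the factor $k_t/\sqrt{1+k_t^2}\le1-1/n$. We compare all earlier rounds with round $t$. For $s<t$, \eqref{eq:drift} gives
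\[
\norm{z_{s+1}-z_t^*}_H\le\Big(1-\frac1n\Big)\norm{z_s-z_t^*}_H+\frac{(t-s)\delta}{\sqrt L}.
\]
Unroll this recursion, use $\sum_{j\ge1}j(1-1/n)^{j-1}=n^2$, and return to the Euclidean norm.
\end{proof}

The factor $n^2$ grows too fast in $1/p$ to give a bound in expectation. Restarts reduce the dependence on the condition number to first order, as is known for linear programs~\cite{luyang}. A \emph{cycle of length $n$} for $G_s$ starts from a point $v_0$, computes
\[
v_{i+1}=\frac{1}{i+2}v_0+\frac{i+1}{i+2}G_sv_i,\qquad 0\le i\le n-2,
\]
and returns $G_sv_{n-1}$. It uses $n$ evaluations of $G_s$. For a nonexpansive map with fixed point $z_s^*$, this iteration satisfies $\norm{v_i-G_sv_i}_H\le2\norm{v_0-z_s^*}_H/(i+1)$~\cite{lieder}. By \eqref{eq:eb}, a cycle of length $n\ge4k_s$ therefore halves the distance to $z_s^*$.

Since $k_s$ is unknown, the restarted method (\texttt{ROPD}) in Algorithm~\ref{alg:ropd} runs one worker for each dyadic cycle length. Let $T\ge2$, $m=\lceil\log_2T\rceil$, and $B=\sqrt3\,(\norm c+\Lambda L)D(Z)$. Worker $j\in\{0,\dots,m\}$ begins a \emph{run} at every round $s$ divisible by $m2^j$. The run consists of $m$ successive cycles of length $2^j$ for $G_s$, started from $z_0$, and it lasts $m2^j$ rounds. As in~\cite{oipm}, the initial point is computed offline.

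\begin{algorithm}[h]
\caption{\texttt{ROPD}}\label{alg:ropd}
\begin{algorithmic}
\State\textbf{Parameters:} $A$, $c$, $\Lambda$, $T$
\State\textbf{Initialization:} Receive $z_0\in Z$ with $\Psi_0(x_0)\le\Psi_0^*+B/T$.
\For{$t=0,1,\dots,T$}
\State Play $x_t$, then receive $b_t$.
\State Each worker performs the next evaluation of its run.
\State Let $x_{t+1}$ minimize $\Psi_t$ among $x_0$ and the primal parts
\State \quad of the outputs of each worker's last completed run.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:regret}
Under Assumptions 1 and 4, Algorithm~\ref{alg:ropd} satisfies $\EE\sum_{t=1}^T(\Psi_t(x_t)-\Psi_t^*)\le U$, where
\[
U=\EE B+4\Lambda m\,(1+8\Gamma\log T)\,V_b .
\]
Let $\mathcal E$ be the event that every round of \eqref{prob} is feasible and has a multiplier of norm at most $\Lambda/2$. Then
\[
\EE\big[R_{\rm d}(T)\mathbf 1_{\mathcal E}\big]\le U,\qquad
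\EE\big[\text{\rm Vio}(T)\mathbf 1_{\mathcal E}\big]\le2U/\Lambda .
\]
Both bounds are $O(V_b\log^2T+1)$.
\end{theorem}

\begin{proof}
Write $\psi_t=\Psi_t-\Psi_t^*$, so that $|\psi_t-\psi_s|\le2\Lambda\norm{b_t-b_s}$. Call the run of worker $j$ begun at $s$ \emph{successful} if $k_s\le2^j/4$. Its output is then within Euclidean distance $\sqrt3D(Z)/T$ of $z_s^*$, so its primal part $x$ has $\psi_s(x)\le B/T$. We count $x_0$ as a successful candidate with $s=0$.

Among the successful candidates from which $x_t$ is chosen, take the one with the latest $s$, and put $a_t=t-s$. The selection rule gives
\begin{equation}\label{eq:age}
\psi_t(x_t)\le\frac BT+2\Lambda\sum_{a=1}^{a_t}\delta_{t-a+1}.
\end{equation}
Let $2m\le a\le t$, and let $j$ be the largest integer with $2m2^j\le a$. The last run that worker $j$ completed before round $t$ began at a deterministic round $s>t-a$. If $a_t\ge a$, this run was not successful. By \eqref{eq:Gamma},
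\[
\PP(a_t\ge a)\le\frac{4\Gamma}{2^j}\le\frac{16m\Gamma}{a}.
\]
The increments $\delta_i$ are deterministic. Taking expectations in \eqref{eq:age} and summing over $t$ gives
\[
\EE\sum_{t=1}^T\psi_t(x_t)\le\EE B+2\Lambda V_b\Big(2m+\sum_{a=2m}^T\frac{16m\Gamma}{a}\Big)\le U .
\]
On $\mathcal E$, every $x\in X$ satisfies $c^\top x+\frac\Lambda2\norm{Ax-b_t}\ge c^\top x_t^*$. Hence $\Psi_t^*=c^\top x_t^*$, and $\psi_t(x)$ is at least both $c^\top(x-x_t^*)$ and $\frac\Lambda2\norm{Ax-b_t}$. This proves the last two bounds.
\end{proof}

The same argument applies to a single perturbed problem. With probability at least $1-p$, cycles of length $\lceil4\Gamma/p\rceil$ reduce the distance to the saddle point by a factor $\epsilon$ in $O((1+\Gamma/p)\log(1/\epsilon))$ steps. The set $X$ may be defined by second-order cone or semidefinite constraints.

\section{Worst-Case Example}\label{sec:example}

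We now show that Theorem~\ref{thm:path} cannot be improved. The example stacks the even and odd vertices of a cube in alternating layers, and the load selects the height.

\begin{theorem}\label{thm:lower}
Let $N\ge2$, $\sigma_b,\sigma_c>0$, $\Omega_0\ge\sigma_cN$, and $\beta=\Omega_0(N-1)/\sigma_c$. Suppose $e^{-2\beta}\le\delta/\sigma_b\le1/(4\beta)$. There is an instance satisfying Assumptions 1--3 in which $X$ is a polytope in a unit cube, $f$ is piecewise linear with $\osc f\le\Omega_0$, $P=1$, $\delta_t=\delta$ for all $t$, and
\[
\EE V_T\ge\frac1{60}\sqrt{\frac{N\Omega_0}{\sigma_c}}\;\frac{V_b}{\sigma_b}\sqrt{\log\frac{\sigma_b}{\delta}} .
\]
\end{theorem}

For this instance, $w\le N$, $\Omega\le2\Omega_0$, and $V_b/T=\delta$. The lower bound thus matches \eqref{eq:intro} up to an absolute constant.

\begin{proof}
Rescaling the equality constraint, we may take $\sigma_b=1$. Put $\ell=\lfloor\frac12\log(1/\delta)\rfloor$ and $n=\lfloor\sqrt{\beta\ell}\rfloor$. Since $\beta\ge2$, the hypotheses give $1\le\ell\le\beta$, and hence $n\ge\ell$. For $0\le k\le n$, let $s_k=e^{-k\ell/n}$. Layer $k$ consists of the points $(v,s_k)$ with $v\in\{0,1\}^{N-1}$ and $\sum_iv_i\equiv k\pmod 2$. Each of them is assigned the cost $\Omega_0k/n$. Let $X$ be the convex hull of all layers, and let $f$ be the convex envelope of these costs. The constraint is $x_N=b_t$. The load alternates between $\theta$ and $\theta+\delta$, where $\theta$ is uniform on $[0,1]$.

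Almost surely, each parity class has a unique maximizer of $\sum_{i<N}\xi_iv_i$. The two maximizers differ in exactly one coordinate, and their values differ by $\varepsilon=\min_{i<N}|\xi_i|$. Each $|\xi_i|$ is at most $\sigma_c/(3(N-1))$ with probability at least $1/(4(N-1))$. Thus the event
\begin{equation}\label{eq:event}
\varepsilon\le\frac{\sigma_c}{3(N-1)}=\frac{\Omega_0}{3\beta}
\end{equation}
has probability at least $1-e^{-1/4}>1/5$.

Let $\phi_k$ be the least perturbed cost assigned to a point of layer $k$. For $0<k<n$, the chord joining $(s_{k-1},\phi_{k-1})$ and $(s_{k+1},\phi_{k+1})$ passes above $(s_k,\phi_k)$ by at least
\[
\frac{\Omega_0}{n}\tanh\frac{\ell}{2n}-\varepsilon>\frac{\Omega_0\ell}{3n^2}-\varepsilon\ge\frac{\Omega_0}{3\beta}-\varepsilon .
\]
On the event \eqref{eq:event}, the points $(s_k,\phi_k)$ are therefore in strictly convex position. For a load in $[s_{k+1},s_k]$, the unique optimum then interpolates linearly between the best points of layers $k$ and $k+1$.

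The length $h_k$ of this interval satisfies $h_k\ge e^{-\ell}\ell/n\ge\sqrt{\delta/\beta}\ge2\delta$. Both loads lie in it with probability $h_k-\delta$, and the optimum then moves by at least $\delta/h_k$ in every round. Each of the $n$ intervals thus contributes at least $\delta/2$ per round on the event \eqref{eq:event}, and $\EE V_T\ge nV_b/10$. Finally, $n\ge\frac12\sqrt{\beta\ell}$, $\ell\ge\frac14\log(1/\delta)$, and $\beta\ge N\Omega_0/(2\sigma_c)$.
\end{proof}

The same construction shows what happens without cost noise. Take $\xi=0$, $N=2$, $\ell=1$, $\Omega_0=1$, any $n$, and $\delta=1/(2en)$. The argument above gives $\EE V_T\ge T/(4e)$, while $V_b=T/(2en)$ tends to zero as $n$ grows.

\section{Conclusion}

For monotone problems on a compact set, a Gaussian perturbation of the cost can replace strong convexity in two ways. It bounds the expected movement of the exact solutions, and it bounds their condition number with high probability. In both cases the effective modulus is of order $\sigma/w$. With random loads, this gives a sharp bound on the expected path length in terms of the variation of the data, so that the main hypothesis of dynamic regret analyses can be checked from the loads.

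These guarantees hold in expectation or in probability, and they require a drift that does not react to the cost perturbation. Our algorithms use projections, unlike those of~\cite{oipm}, and we have not tested them numerically. For nonconvex constraints we obtain only a bound of order $\sqrt{TV_b}$. Whether random loads improve it to nearly $V_b$ for the nonconvex OPF, with polynomial constants, is left open.

\appendices

\section{Proof of Lemma~\ref{lem:line}}\label{app:line}

Condition as in Assumption 3. Write $b_{t-1}=b^\perp+su$ and $b_t=b^\perp+(s+\delta)u$, where $\delta=\delta_t>0$ and $u$ is a unit vector orthogonal to $b^\perp$. The variable $s$ has a density $p\le1/\sigma_b$. Let
\[
X'=\{x\in X:Ax\in b^\perp+\RR u\},\qquad a(x)=u^\top Ax .
\]
If $X'$ is empty, then $\chi_t=0$. Otherwise $a(X')$ is an interval $[\alpha,\beta]$. For $s$ in this interval, let $x(s)$ and $\phi(s)$ be the minimizer and the minimum of $q$ on $\{x\in X':a(x)=s\}$. The function $\phi$ is convex, and its oscillation is at most $\osc q$.

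On $(\alpha,\beta)$, the right derivative $y(s)$ of $\phi$ is a subgradient. Hence $x(s)$ minimizes $q-y(s)a$ over $X'$. Adding the strong convexity inequalities at two interior points $s$ and $s+\delta$ gives
\begin{equation}\label{eq:energy}
\mu\norm{x(s+\delta)-x(s)}^2\le\delta\,\big(y(s+\delta)-y(s)\big).
\end{equation}

Let $d(s)=\min\{s-\alpha,\beta-\delta-s\}$ and $r'=\max\{\delta,r\}$. If $\chi_t=1$, then $d(s)\ge r$. The set $\{r\le d<r'\}$ has length at most $2\delta$, so it contributes at most $2D\delta/\sigma_b$ to the expectation.

It remains to treat $\{d\ge r'\}$. For $v\in(s,s+\delta]$, we have $d(s)\le\min\{v-\alpha,\beta-v\}$. Tonelli's theorem for the Stieltjes measure $dy$ gives
\begin{align*}
&\int_{d\ge r'}d(s)\big(y(s+\delta)-y(s)\big)\,ds\\
&\qquad\le\delta\int_{(\alpha,\beta)}\min\{v-\alpha,\beta-v\}\,dy(v)\\
&\qquad=\delta\Big(\phi(\alpha^+)+\phi(\beta^-)-2\phi\big(\tfrac{\alpha+\beta}2\big)\Big)\le2\delta\osc q .
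\end{align*}
Splitting the next integral at $d=\sigma_b$, we also have
\[
\int_{d\ge r'}\frac{p(s)^2}{d(s)}\,ds\le\frac{2\max\{0,\log(\sigma_b/r')\}+1}{\sigma_b^2}\le\frac{3\ell_t}{\sigma_b^2}.
\]
By \eqref{eq:energy} and the Cauchy--Schwarz inequality,
\[
\int_{d\ge r'}\norm{x(s+\delta)-x(s)}\,p(s)\,ds\le\frac{\delta}{\sigma_b}\sqrt{\frac{6\ell_t\osc q}{\mu}} .
\]
Adding the two contributions and removing the conditioning proves the lemma. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:cond}}\label{app:cond}

Replacing $M$ by $M/\sigma$, we may take $\sigma=1$. Let $\gamma$ be the standard Gaussian measure and $\mu=2/\lambda$. We may assume $\mu w(K)\le1/30$, since otherwise \eqref{eq:cond} is trivial for $C_0\ge60$. By \eqref{eq:diam}, $\mu D(K)\le1/10$.

Let $J=I-\mu R$. By \eqref{eq:coco}, both $J$ and $\mu R$ are nonexpansive. The map $z\mapsto(Rz,Jz)$ is a bijection from $\RR^d$ onto the graph of $M$. Therefore $\kappa(Jz)\le2/\mu=\lambda$ at every $z$ such that
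\begin{equation}\label{eq:colip}
\norm{Jz'-Jz}\ge\tfrac12\norm{z'-z}\quad\text{for all }z'.
\end{equation}
We show that $J$ loses little volume, and that \eqref{eq:colip} holds wherever the loss is small at every scale. Obtaining lower Lipschitz bounds from volume is a classical idea~\cite{jones}. Gaussian averages make it independent of the dimension here.

\emph{Step 1: the volume loss is small.} Let $W$ be as in \eqref{eq:W}. It is $\mu D(K)$-Lipschitz, and Lemma~\ref{lem:mass} gives $\int(e^W-1)\,d\gamma\le\varepsilon$, where $\varepsilon=e^{\mu w(K)}-1\le2\mu w(K)$. Put
\[
a(z)=\tfrac12\big(\norm z^2-\norm{Jz}^2\big)\le W(z).
\]
Almost every $\xi$ has exactly one preimage under $J$. The area formula thus gives, for Borel $\varphi\ge0$,
\begin{equation}\label{eq:area}
\int\varphi\,d\gamma=\int\varphi(Jy)\,|\det\nabla J(y)|\,e^{a(y)}\,d\gamma(y).
\end{equation}
Define the loss $h=1-|\det\nabla J|\min\{1,e^a\}$, which takes values in $[0,1]$. By \eqref{eq:area} with $\varphi=1$,
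\[
\int h\,d\gamma=\int|\det\nabla J|\max\{0,e^a-1\}\,d\gamma\le\varepsilon .
\]

For $0<\alpha<1$, let $\nu_z^\alpha=\mathcal N(\alpha z,(1-\alpha^2)I)$, and set $h^*(z)=\sup_\alpha\int h\,d\nu_z^\alpha$. These averages form the Ornstein--Uhlenbeck semigroup. Stein's maximal theorem for symmetric diffusion semigroups~\cite[Ch.~III]{stein} gives $\int(h^*)^2d\gamma\le C_1\int h^2d\gamma$ with an absolute constant $C_1$. By Markov's inequality, the set
\[
\mathcal G=\{z:W(z)\le1/10,\ h^*(z)\le1/400\}
\]
satisfies $\gamma(\mathcal G^c)\le(10+400^2C_1)\varepsilon$.

\emph{Step 2: \eqref{eq:colip} holds on $\mathcal G$.} Let $z\in\mathcal G$ and $r=\norm{z'-z}>0$. If $r\ge2\mu D(K)$, then $\norm{Jz'-Jz}\ge r-\mu D(K)\ge r/2$. Otherwise, $W(z')\le W(z)+2\mu^2D(K)^2\le0.12$.

In this case take $\alpha=(1+r^2)^{-1/2}$ and drop it from the notation. The means of $\nu_z$ and $\nu_{z'}$ are one standard deviation apart. Their total variation distance is therefore $\TV(\nu_z,\nu_{z'})>0.38$, and $\int(d\nu_{z'}/d\nu_z)^2d\nu_z=e$. By the Cauchy--Schwarz inequality,
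\begin{equation}\label{eq:loss}
\int h\,d\nu_z+\int h\,d\nu_{z'}\le\frac1{400}+\sqrt{\frac e{400}}<0.085 .
\end{equation}
With $\theta=\alpha/(1+\alpha)<1/2$, the density of $\nu_v$ with respect to $\gamma$ is
\[
k(v,y)=\frac{\exp\Big(-\frac{\alpha\norm{v-y}^2}{2(1-\alpha^2)}+\frac\theta2\big(\norm v^2+\norm y^2\big)\Big)}{(1-\alpha^2)^{d/2}} .
\]
Since $J$ is nonexpansive,
\[
k(Jv,Jy)\ge k(v,y)\,e^{-\theta a(v)-\theta a(y)}.
\]
For $v\in\{z,z'\}$ we have $\theta a(v)\le0.06$. Also $e^{(1-\theta)a}\ge\min\{1,e^a\}$. The maximum of two probability densities integrates to one plus their total variation distance. Applying \eqref{eq:area} to $\varphi=\max\{k(Jz,\cdot),k(Jz',\cdot)\}$, and then using \eqref{eq:loss}, we obtain
\begin{align*}
&1+\TV(\nu_{Jz},\nu_{Jz'})\\
&\quad\ge e^{-0.06}\int\max\{k(z,y),k(z',y)\}\,(1-h(y))\,d\gamma(y)\\
&\quad\ge e^{-0.06}(1.38-0.085)>1.2 .
\end{align*}
The means of $\nu_{Jz}$ and $\nu_{Jz'}$ are $\norm{Jz'-Jz}/r$ standard deviations apart, so $\TV(\nu_{Jz},\nu_{Jz'})\le\norm{Jz'-Jz}/(r\sqrt{2\pi})$. Hence $\norm{Jz'-Jz}\ge0.2\sqrt{2\pi}\,r>r/2$.

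\emph{Step 3: the tail bound.} The set $\{\kappa\le\lambda\}$ is closed, because the graph of $M$ is closed and $K$ is compact. Let $\varphi$ be the indicator of its complement. By Step 2, $\varphi\circ J$ vanishes on $\mathcal G$, so \eqref{eq:area} gives
\[
\PP(\kappa(\xi)>\lambda)\le\int_{\mathcal G^c}e^W\,d\gamma\le\gamma(\mathcal G^c)+\varepsilon .
\]
Since $\varepsilon\le4w(K)/\lambda$, this proves \eqref{eq:cond}.

\emph{Step 4: the converse.} Let $E$ be an edge of the polytope $Q$, of length $|E|$. Its normal cone $N_E$ lies in the hyperplane orthogonal to $E$. Let $\omega_E$ be the standard Gaussian measure of $N_E$ within that hyperplane. For every $\xi'\in N_E$, both endpoints of $E$ belong to $M^{-1}(\xi')$. One of them is at distance at least $|E|/2$ from any given solution at $\xi$. Thus $\kappa(\xi)>\lambda$ on the open slab of half-width $|E|/(2\lambda)$ over $N_E$.

As $\lambda\to\infty$, this slab has measure $(\omega_E|E|/\sqrt{2\pi}+o(1))/\lambda$. The cones of distinct edges have disjoint relative interiors, so their slabs overlap in measure $o(1/\lambda)$. The edge formula for the mean width~\cite[Ch.~4]{schneider} reads $\sum_E\omega_E|E|=\sqrt{2\pi}\,w(Q)$. Summing over the edges completes the proof. \hfill$\blacksquare$

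\end{document}
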